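# NONPARAMETRIC DISCRIMINATION: EXACT PROPERTIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observation $Z$ comes from one of $K$ unknown distributions on an uncountable standard Borel space, and each distribution can be sampled. We ask which performance characteristics, averaged over the samples, a randomized procedure can have exactly. Suppose only that the unknown distributions are at least as informative, in Blackwell's sense, as a given experiment. We determine all the experiments into which $Z$ can then be transformed exactly, when sampling is sequential and ends before $Z$ is seen. Both probabilities of error can be prescribed exactly if they are attainable with a stated margin. A discriminant score can be made exactly normal in every population if the populations are as informative as slightly better separated normal ones with affinely independent means. For fixed sample sizes, linear requirements that admit a completely randomized guess can be met exactly for all distributions, with no asymptotic loss wherever a rank condition holds. With two decisions, failure of that condition forces the procedure to guess.

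## 1. Introduction

In the discrimination problem a random variable $Z$ has one of the distributions $F_1,\dots,F_K$, and we must decide which. For two known distributions with densities $f$ and $g$, the solution is the likelihood ratio procedure $L(c)$, which compares $f(Z)$ with $cg(Z)$. Fix and Hodges [1] supposed that only samples are available. They showed that, for continuous densities, nearest neighbor procedures behave in the limit like $L(c)$. Stone [2] proved consistency without conditions on the distributions.

Fix and Hodges justified their standard of comparison by observing that a person who knows the distributions can reproduce exactly the performance of any procedure based on samples. Consistency is a converse of this observation in the limit. As they pointed out, it does not say what happens at the sample size actually used. The present paper asks how much of the converse holds exactly. We may make three demands, of increasing strength:

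(i) a probability of error is to have a stated value;

(ii) the probabilities of the various decisions are to satisfy stated relations;

(iii) the whole distribution of the output, in every population, is to be a stated one.

Demand (i) is met by ranks. Tolerance regions [3] and conformal methods [4, 5] fix one probability of error, or bound several if judgment may be withheld. Gibbs, Cherian and Candès [6] obtain a finite-dimensional family of coverage identities. The other probabilities, such as the second error or the chance of withholding judgment, still depend on the unknown distributions.

The oldest instance of (ii) is the minimax choice of $c$, which makes the two errors equal. It is mentioned in [1] and set aside. The rank procedures of [7] balance two errors asymptotically, and general constraints on the error probabilities are met asymptotically in [8]. A few relations reduce to (i). Two errors are equal when each decision has probability $1/2$ under the equal mixture of the populations, and ranks within groups give the exact demographic parity of [9]. Bleakley and Ramdas [10] study beating chance with one observation from each of two populations.

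For (iii) there are parametric precedents. Dantzig [11] showed that no useful fixed-sample test of Student's hypothesis has power independent of the variance, and Stein [12] found a two-stage test that does. Keane and O'Brien [13] determined which coins can be simulated exactly from a coin of unknown bias; see also [14]. I know of no corresponding theory for discrimination between arbitrary distributions.

Some assumption is needed for (iii), since the populations might coincide. Ours is that they are at least as informative as a known experiment $H=(H_1,\dots,H_K)$. For two populations this is just a bound on the weighted errors of the procedures $L(c)$. It involves no smoothness and no parametric form.

The main result, Theorem 4, concerns sequential procedures that finish sampling before they see $Z$. Let $Q_1,\dots,Q_K$ be given distributions, not all equal. *A procedure whose output has exactly the law $Q_i$ when $Z\sim F_i$, for all populations at least as informative as $H$, exists if and only if the $H_i$ are linearly independent and $Q$ arises from $H$ through a noisy kernel.* Noisy kernels are defined in Section 2. The experiment $H$ itself is excluded, but $Q$ may be arbitrarily close to it.

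Section 3 constructs the procedure for finitely many decisions, and Section 4 proves the general theorem. Section 5 expresses the criterion for two populations through $L(c)$. It also gives conditions under which the normal model behind the linear discriminant function can be made exactly true.

Section 6 treats (ii) with fixed sample sizes and no assumption of informativeness. One consequence is a procedure whose $K$ error probabilities are exactly equal for all distributions and all sample sizes, and tend to the minimax error.

As in [1], all probabilities refer jointly to the samples, to $Z$, and to any randomization. Exactness conditional on the samples is not claimed.

## 2. The notion of exactness

All spaces are standard Borel, the sample space $\Omega$ is uncountable, and $K\ge2$. Fix finite partitions $\mathcal A_1,\mathcal A_2,\dots$ of $\Omega$, each refining the last, which generate the Borel sets.

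An *experiment* is a $K$-tuple $H=(H_1,\dots,H_K)$ of distributions on one space. We write $\bar H$ for their average, and call $H$ *blind* if they are all equal. For a Markov kernel $\kappa$, the experiment $H\kappa$ consists of the distributions $\int\kappa(x,\cdot)\,H_i(dx)$. Following Blackwell [15], we write $F\succeq H$ if $H=F\kappa$ for some $\kappa$.

A *round* consists of one observation from each $F_i$. All observations are independent of each other and of $Z$.

**Definition 1.** A *procedure* observes rounds until a possibly randomized stopping time, and then measurably selects a kernel $\varphi$ on $\Omega$. Its output is drawn from $\varphi(Z,\cdot)$. It is *closed* at $F$ if it stops with probability one. In that case put $W_F(z,\cdot)=E\varphi(z,\cdot)$. The *performance* of the procedure at $F$ is the experiment $FW_F$.

**Definition 2.** The experiment $Q$ can be *duplicated over* $H$ if one procedure is closed, with performance $Q$, at every $F\succeq H$.

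A person who knew $F$ could produce any $Q=H\kappa$. The following restriction on $\kappa$ will describe what is lost by not knowing $F$.

**Definition 3.** A kernel $\kappa$ is *noisy* if there is a measure $\nu$ such that

(a) $\kappa(x,\cdot)\ge\nu$ for every $x$;

(b) for every $\varepsilon>0$ there is $\delta>0$ such that $\nu(B)<\delta$ implies $\sup_x\kappa(x,B)<\varepsilon$.

When there are $r$ possible outputs, a kernel $\varphi$ is a function with values in the probability vectors of length $r$. Its performance is the $K\times r$ matrix
$$v(\varphi)_{ij}=\int\varphi_j\,dF_i .$$
The set $R(F)$ of these matrices is convex, and is compact by weak compactness of the set of kernels. It contains the performance of every closed procedure, and $F\succeq H$ implies $R(F)\supset R(H)$.

Matrices carry the Euclidean norm and inner product. Balls and interiors are taken among matrices with unit row sums. A *direction* is a matrix of norm one with zero row sums.

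## 3. Exactness for finitely many decisions

Fix a stochastic matrix $\Pi$ with $r\ge2$ columns, and $0<\gamma\le1$. We seek performance exactly $\Pi$ whenever
$$R(F)\text{ contains the closed ball of radius }\gamma\text{ about }\Pi. \tag{1}$$

We first need a rough tool. A *pilot* is a sampling scheme which, if it ends, measurably assigns a kernel $\varphi_s$ to each direction $s$. Its *shortfall* is
$$e=\sup_s\big(\langle s,v(\varphi_s)-\Pi\rangle+\gamma\big)^+ .$$
It is *adequate* at $F$ if its expected number of rounds is finite and $Ee\le\gamma/48$. Put $b=2\sqrt K$.

**Lemma 1.** *There is a pilot which is adequate at every $F$ satisfying (1).*

*Proof.* List the kernels that have rational values and are constant on the cells of some $\mathcal A_l$. By martingale convergence under $\bar F$, their matrices $v_1,v_2,\dots$ are dense in $R(F)$.

Let $\delta=\gamma/240$. At stage $k$, use fresh rounds to form estimates $\hat v_1,\dots,\hat v_k$ which are all accurate to $\delta$, except with probability $2^{-k}\delta/b$. By Hoeffding's inequality $O(k)$ rounds suffice. End the pilot if, for every $s$,
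$$\min_{j\le k}\langle s,\hat v_j-\Pi\rangle\le-\gamma+2\delta,$$
and let $\varphi_s$ be the first minimizer.

By (1), density and compactness, there is $k_0$ such that $\min_{j\le k_0}\langle s,v_j-\Pi\rangle<-\gamma+\delta$ for all $s$. Each stage from $k_0$ on therefore ends the pilot with probability at least $1/2$, and the expected number of rounds is finite. If all estimates are accurate then $e\le3\delta$, and in any case $e\le2b$. Hence $Ee\le5\delta=\gamma/48$. ∎

To remove the remaining error we keep an account $S_t$ of past departures from $\Pi$, and always choose a kernel that tends to reduce it. This kind of steering comes from Blackwell's approachability theorem [16], and is also used in adaptive conformal inference [17]. There it controls a long-run average. We couple it with a random stopping rule, whose rate falls as the account nears a fixed limit, and obtain an identity for a single decision.

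Put
$$a=\gamma/4,\qquad h=(a/8b)^2,\qquad T=\lceil1/h\rceil,\qquad S_0=0 .$$
Before each of the steps $0,T,2T,\dots$, run the pilot on fresh rounds. Step $t$ is as follows.

1. Let $\varphi_t$ be the kernel which the latest pilot assigns to $S_t/|S_t|$, or to a fixed direction if $S_t=0$. Put $y_t=1-|S_t|^2/a^2$ and $u_t=hy_t$.
2. With probability $w_t=u_t/(1+u_t)$, stop and select $\varphi_t$.
3. Otherwise take a fresh round $(X_1,\dots,X_K)$. Let $\xi_t$ be the matrix with rows $\varphi_t(X_i)$, and put
$$S_{t+1}=S_t+u_t(\xi_t-\Pi+S_t).$$

**Theorem 2.** (a) *At every $F$ at which this procedure is closed, its performance is exactly $\Pi$.*

(b) *If the pilot is adequate at $F$ and takes $m$ rounds on average, the procedure is closed at $F$ and takes on average at most $8m+30000K/\gamma^2$ rounds.*

*With the pilot of Lemma 1, both conclusions therefore hold whenever (1) holds.*

*Proof.* We first check that the account stays within its limit. Write $\eta_t=\xi_t-\Pi+S_t$. If $|S_t|<a$, then $|\eta_t|\le\sqrt{2K}+a\le b$, and
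$$y_{t+1}=y_t(1-x_t),\qquad x_t=\frac{2h\langle S_t,\eta_t\rangle+h^2y_t|\eta_t|^2}{a^2}.$$
The number $\theta=hb/a$ satisfies $\theta<1/100$ and $\theta^2=h/64$. Thus $|x_t|\le2.01\,\theta<1/2$. By induction $|S_t|<a$ for all $t$, whatever the observations.

In both (a) and (b) every pilot ends with probability one. We may therefore define the recursion for all $t$, ignoring the decisions to stop. Given all the observations, step $t$ is reached with probability $\rho_t=\prod_{s<t}(1-w_s)$, and is the last step with probability $\rho_tw_t$.

(a) Since $\rho_{t+1}=\rho_t/(1+u_t)$, the recursion gives
$$\rho_nS_n=\sum_{t<n}\rho_tw_t(\xi_t-\Pi).$$
Closure means that $\rho_n\to0$ almost surely. As $S_n$ is bounded, it follows that
$$\sum_t\rho_tw_t\,\xi_t=\Pi\quad\text{almost surely.}$$
The quantities $\rho_t,w_t,\varphi_t$ are determined before the round of step $t$, and $\xi_t$ has conditional mean $v(\varphi_t)$. The performance is consequently
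$$E\sum_t\rho_tw_t\,v(\varphi_t)=E\sum_t\rho_tw_t\,\xi_t=\Pi .$$

(b) Put $\ell_t=-\log y_t\ge0$ and $\sigma_t=|S_t|/a$. From $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, we obtain
$$\ell_{t+1}-\ell_t\le 2h\langle S_t,\eta_t\rangle/a^2+h/12 .$$
Let $e_t$ be the shortfall of the pilot in use, and let $E_t$ denote expectation given the observations preceding the round of step $t$. The choice of $\varphi_t$ gives $E_t\langle S_t,\eta_t\rangle\le|S_t|(e_t-3a)$.

Now put $\Phi_t=\rho_t(1+\ell_t)$. Since $w_t\ge hy_t/2$ and $y_t=1-\sigma_t^2$,
$$E_t\Phi_{t+1}-\Phi_t\le\rho_t\big(-w_t+E_t\ell_{t+1}-\ell_t\big)
\le h\rho_t\Big(-\frac{y_t}2-6\sigma_t+\frac{2e_t}a+\frac1{12}\Big)
\le h\rho_t\Big(-\frac13+\frac{2e_t}a\Big).$$

Let $N_n=E\sum_{t<n}\rho_t$ and $J_n=E\sum_{j:\,jT<n}\rho_{jT}$. Because $\rho_t$ decreases, $TJ_n\le T+N_n$. The pilot run before step $jT$ is independent of $\rho_{jT}$, and its expected shortfall is at most $a/12$. Summing the last display gives
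$$0\le E\Phi_n\le1-\frac h3N_n+\frac h6TJ_n\le1+\frac{hT}6-\frac h6N_n .$$
Hence $N_n\le7T$ and $J_n\le8$ for all $n$. The expected number of rounds is at most $7T+8m$, and $1/h=4096K/\gamma^2$. ∎

**Corollary 3.** *Let $K=2$, and let $\alpha,\beta,\gamma>0$ satisfy $\alpha+\beta\le1-2\gamma$. There is a procedure whose two error probabilities are exactly $\alpha$ and $\beta$, and whose expected sample size is finite, for every pair of distributions admitting a test with errors at most $\alpha-\gamma$ and $\beta-\gamma$.*

*If such a test is known to lie in a given countable class of sets of VC dimension $d\ge1$, then $Cd/\gamma^2$ observations suffice on average, where $C$ is an absolute constant.*

*Proof.* Mix the test with the two constant decisions. This attains every pair of errors within $\gamma$ of $(\alpha,\beta)$ in each coordinate, so (1) holds.

For the second assertion adjoin $\emptyset$ and $\Omega$ to the class. Let the pilot take $m$ rounds and minimize $\langle s,\hat v\rangle$ over the class, where $\hat v$ is the empirical matrix. Then $e\le2\sup|\hat v-v|$, whose expectation is $O(\sqrt{d/m})$ by the Vapnik–Chervonenkis inequality in the form given in [18]. Apply Theorem 2. ∎

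Here $d/\gamma^2$ is the familiar order of sample size for coming within $\gamma$ of the best rule of the class.

## 4. Exact duplication of an experiment

We now allow an arbitrary space of outputs.

**Theorem 4.** *Let $H$ and $Q$ be experiments, with $Q$ not blind. Then $Q$ can be duplicated over $H$ if and only if*

(a) *$H_1,\dots,H_K$ are linearly independent, and*

(b) *$Q=H\kappa$ for some noisy kernel $\kappa$.*

*When these conditions hold, the procedure can be chosen to have performance $Q$ at every $F$ at which it is closed, whether or not $F\succeq H$.*

Two lemmas reduce sufficiency to Theorem 2. Say that a kernel $\kappa$ *has a margin* if $\kappa(x,\cdot)\ge\delta\,\bar H\kappa$ for all $x$ and some $\delta>0$.

**Lemma 5.** *If the $H_i$ are linearly independent and $\kappa$ has a margin, then $Q=H\kappa$ can be duplicated over $H$, with finite expected sample size at each $F\succeq H$.*

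*Proof.* We may suppose that $Q$ is not blind. We find a finite experiment which dominates $Q$ and is interior to $R(H)$.

By linear independence there are bounded functions $g_k$ with $\int g_k\,dH_i=1\{i=k\}$. Let $G=\sup_x\sum_k|g_k(x)|$ and $\varepsilon=\delta/2G$. The vector $q=(dQ_i/d\bar Q)_i$ takes values in the simplex $\{q\ge0,\ \sum q_i=K\}$. Triangulate this simplex so that no coordinate varies by more than $\varepsilon$ on any piece. Let $t_j$ be the vertices and $\lambda_j$ the barycentric coordinates, so that $q=\sum_j\lambda_j(q)t_j$.

Put $m_j=\int\lambda_j(q)\,d\bar Q$, and discard the vertices with $m_j=0$. Define
$$\Pi_{ij}=m_jt_{j,i},\qquad \tau(j,dy)=\lambda_j(q(y))\,\bar Q(dy)/m_j .$$
Then $\Pi$ is a stochastic matrix and $\Pi\tau=Q$.

The kernel $\varphi_j(x)=\int\lambda_j(q(y))\,\kappa(x,dy)$ satisfies $\varphi_j\ge\delta m_j$. Its performance under $H$ is $\Pi'_{ij}=\int\lambda_j(q)q_i\,d\bar Q$, and $|\Pi'_{ij}-\Pi_{ij}|\le\varepsilon m_j$. If $\Pi''$ has unit row sums and $|\Pi''_{ij}-\Pi_{ij}|\le\varepsilon m_j$, the functions
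$$\varphi_j+\sum_k(\Pi''-\Pi')_{kj}\,g_k$$
are nonnegative, sum to one, and have performance $\Pi''$.

Thus (1) holds with one $\gamma$ for all $F\succeq H$. Apply Theorem 2 and follow its output by $\tau$. ∎

The next step, a geometric series of simpler pieces, is modeled on the proof of Keane and O'Brien [13].

**Lemma 6.** *Every noisy kernel can be written $\kappa=\sum_{j\ge1}2^{-j}\kappa_j$, where each $\kappa_j$ has a margin.*

*Proof.* Put $Q=H\kappa$. By Definition 3(b), $\bar Q\ll\nu$. For large $M$, the same condition shows that $B=\{d\bar Q/d\nu\le M\}$ satisfies $\kappa(x,B)\ge3/4$ for every $x$. Let $\kappa_1(x,\cdot)$ be $\kappa(x,\cdot)$ conditioned on $B$. Then
$$\kappa_1(x,\cdot)\ge\nu|_B\ge\frac1M\bar Q|_B\ge\frac3{4M}\bar H\kappa_1 ,$$
so $\kappa_1$ has a margin. The kernel $\kappa'=2\kappa-\kappa_1$ lies between $\frac23\kappa$ and $2\kappa$, and is therefore noisy. We have $\kappa=(\kappa_1+\kappa')/2$. Repeat the argument with $\kappa'$. ∎

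*Proof of Theorem 4.* Suppose (a) and (b) hold. Choose $j$ with probability $2^{-j}$ and duplicate $H\kappa_j$ by Lemma 5. This duplicates $Q$. If the combined procedure is closed at some $F$, so is each component, and Theorem 2(a) gives the last assertion.

Suppose now that some procedure duplicates $Q$ over $H$. The idea is to present $H$ to the procedure in a scrambled form, so that a finite sample reveals only finitely much about the position of $Z$. Random relabeling is a standard source of lower bounds [19]. Here we use it to construct a kernel.

Identify $\Omega$ with $\{0,1,2\}^{\mathbb N}$, and the space of $H$ with a Borel subset of $\{0,1\}^{\mathbb N}$. Encode $x$ as
$$\omega=(w,\,2,\,x_1,b_1,x_2,b_2,\dots).$$
Here the $b_k$ are fair bits, and $w$ is a random finite word in $0,1,2$ which takes every value with positive probability. These are independent of each other and of $x$. Let $\zeta$ be the encoding kernel and put $F=H\zeta$. The $F_i$ have no atoms. Also $F\succeq H$, since $x$ can be read after the last 2.

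Let $\sigma$ be a uniformly random automorphism of the ternary tree, obtained by permuting the three branches independently at every vertex. Each image $\sigma F$ satisfies $\sigma F\succeq H$. Therefore the kernel
$$\kappa_0(\omega,\cdot)=E_\sigma W_{\sigma F}(\sigma\omega,\cdot)$$
satisfies $F\kappa_0=Q$. It is the law of the output when we draw observations from $F$, show the procedure their images under $\sigma$, and give it $Z=\sigma\omega$.

For a word $v$, let $E_v$ be the event that none of the observations taken begins, before scrambling, with $v$. For $\omega$ beginning with $v$, put
$$\mu_v(B)=P(E_v\text{ occurs and the output lies in }B).$$
This does not depend on the choice of $\omega$. Indeed, any two choices are related by an automorphism $\tau$ which fixes all sequences not beginning with $v$. Replacing $\sigma$ by $\sigma\tau$ preserves its law, the event $E_v$, and the course of the sampling on that event.

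We have $\kappa_0(\omega,\cdot)\ge\mu_v$ whenever $\omega$ begins with $v$. For each fixed $\omega$, almost surely only finitely many observations are taken and none equals $\omega$. Hence $P(E_{\omega_1\cdots\omega_d})$ increases to one with $d$. These are continuous functions of $\omega$ on a compact space, so by Dini's theorem
$$\varepsilon_d=\max_{|v|=d}\big(1-P(E_v)\big)\to0 .$$

Set $\kappa=\zeta\kappa_0$ and $\nu=\sum_vP(w=v)\,\mu_v$. Then $H\kappa=Q$. Since the encoding begins with $w$, we have $\kappa(x,\cdot)\ge\nu$. Moreover, for every $d$,
$$\kappa(x,B)\le\varepsilon_d+\max_{|v|=d}\mu_v(B)\le\varepsilon_d+\frac{\nu(B)}{\min_{|v|=d}P(w=v)} .$$
Thus $\kappa$ is noisy, which proves (b).

Finally suppose $\sum_j\lambda_jH_j=0$ with some $\lambda_i\ne0$. The same relation then holds for $F$ and for $Q$. Fix $z$, and form $F^\varepsilon$ by replacing $F_i$ with $(1-\varepsilon)F_i+\varepsilon\delta_z$. Since $F$ has no atoms, we recover it from $F^\varepsilon$ by replacing the point $z$ with a draw from $F_i$. Hence $F^\varepsilon\succeq H$, and
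$$0=\sum_j\lambda_jQ_j=\sum_j\lambda_jF_j^\varepsilon W_{F^\varepsilon}
=\varepsilon\lambda_i\big(W_{F^\varepsilon}(z,\cdot)-F_iW_{F^\varepsilon}\big).$$

The procedure is closed at $F$, so its runs under $F$ and $F^\varepsilon$ can be coupled to agree with probability tending to one as $\varepsilon\to0$. It follows that $W_F(z,\cdot)=F_iW_F$ for every $z$. Then $Q$ is blind, contrary to hypothesis. This proves (a). ∎

**Remarks.** (1) A noisy kernel strictly contracts total variation distance, so a non-blind $H$ cannot be duplicated over itself. If the $H_i$ are linearly independent, Lemma 5 duplicates
$$H^\delta=\big((1-\delta)H_i+\delta\bar H\big)_{i\le K}$$
for every $0<\delta<1$.

(2) A bounded number of rounds never suffices for a non-blind $Q$. Divide $KM$ points at random into $K$ equal parts, and let $F_i$ be uniform on the $i$th part. Then $F\succeq H$. As $M\to\infty$, the observations and $Z$ are distinct with probability tending to one. Given this, their joint law, averaged over the division, does not depend on the population of $Z$.

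## 5. Two populations, and normal scores

For two populations the criterion can be read from the procedures $L(c)$. If $H_1,H_2$ have densities $h_1,h_2$, put
$$U_H(c)=\min(1,c)-\int\min(h_1,ch_2),\qquad c>0 .$$
This is the amount by which $L(c)$ reduces the weighted error $\alpha+c\beta$ below that of the best guess. Blackwell's theorem for two populations [15] states that $H\succeq Q$ if and only if $U_H\ge U_Q$.

The function $U_H$ is continuous, nondecreasing up to $c=1$, and nonincreasing thereafter. If $H_1\ne H_2$, it is positive exactly on an interval $I=(c_-,c_+)$ containing 1. The ends of $I$ are the essential bounds of $h_1/h_2$, and may be $0$ and $\infty$.

**Theorem 7.** *Let $K=2$ and $H_1\neq H_2$. Then $Q$ can be duplicated over $H$ if and only if $U_Q/U_H$ is less than one throughout $I$ and tends to zero at both ends of $I$.*

*Proof.* For blind $Q$ both statements hold. Otherwise suppose $Q$ can be duplicated. By Theorem 4 and Lemma 6, $Q=\sum2^{-j}Q^{(j)}$, where $Q^{(j)}=H\kappa_j$ and $\kappa_j$ has a margin $\delta_j<1$. Subtracting this margin shows that
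$$Q^{(j)}_i=(1-\delta_j)G_i+\delta_j\bar G$$
for some experiment $G\preceq H$ depending on $j$.

Since $U$ is convex in the experiment, $U_{Q^{(j)}}\le(1-\delta_j)U_H$. The likelihood ratio of $G$ lies in $[c_-,c_+]$, so that of $Q^{(j)}$ lies in a compact subset of $I$. Thus $U_{Q^{(j)}}$ vanishes near both ends. The bound $U_Q\le\sum2^{-j}U_{Q^{(j)}}$ and dominated convergence give the condition.

Conversely, suppose the condition holds. By monotonicity $U_Q$ vanishes outside $I$. On $I$ the ratio $\varrho=U_Q/U_H$ is at most $(1-\eta)^2$ for some $0<\eta<1$. For $k\ge0$, the set
$$I_k=\{c\in I:\ \varrho(c)\ge(1-\eta)^2\eta^{k+1}\}$$
is compact. As $\delta\to0$, $U_{H^\delta}\to U_H$ uniformly on compact sets. Choose $\delta_k$ so that $U_{H^{\delta_k}}\ge(1-\eta)U_H$ on $I_k$.

Draw $k$ with probability $p_k=(1-\eta)\eta^k$, duplicate $H^{\delta_k}$, and report $k$ with the output. The resulting experiment has $U=\sum p_kU_{H^{\delta_k}}$. If $\varrho(c)>0$, take $k$ with
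$$(1-\eta)^2\eta^{k+1}<\varrho(c)\le(1-\eta)^2\eta^k .$$
The $k$th term alone is then at least $U_Q(c)$. By Blackwell's theorem a further fixed kernel produces $Q$. ∎

The condition at the ends is a real restriction. Let $Q$ show the outcome of $H$ with probability $0.01$ and a blank otherwise. Then $U_Q/U_H=0.01$, and $Q$ cannot be duplicated.

Fix and Hodges began from the concern that the linear discriminant function assumes normal populations with a common covariance matrix. The next theorem makes that assumption true of a transformed observation.

**Theorem 8.** *Let $m_1,\dots,m_K\in\mathbb R^p$ be affinely independent, let $\Sigma$ be positive definite, and let $0<\theta<1$. There is a procedure, closed at every $F\succeq(N(m_i,\Sigma))_{i\le K}$, whose output at every such $F$ has exactly the law $N(\theta m_i,\Sigma)$ when $Z\sim F_i$.*

*Proof.* We must exhibit a noisy kernel. Adding normal errors does not give one, since distant inputs have nearly disjoint outputs. We shall damp the distant inputs.

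By affine changes of input and output we may take $\Sigma$ to be the identity, and the origin to be equidistant from the means. Write $|m_i|=R$. Fix $\theta<\theta'<1$. For small $\delta>0$ put
$$w(x)=(1+\delta)^{p/2}\exp\Big(\frac{\delta R^2}{2(1+\delta)}-\frac{\delta|x|^2}2\Big).$$
For every $i$, multiplication by $w$ turns the density of $N(m_i,\mathrm{Id})$ into that of $N\big(m_i/(1+\delta),\mathrm{Id}/(1+\delta)\big)$.

Let $n_\delta$ be the centered normal density with covariance $(1-\theta'^2(1+\delta))\,\mathrm{Id}$, and let $u$ be the uniform density on the unit ball. Define
$$k(x,y)=w(x)\,n_\delta\big(y-\theta'(1+\delta)x\big)+(1-w(x))\,u(y).$$
This integrates to one in $y$. Its integral against $N(m_i,\mathrm{Id})$ in $x$ is the density of $N(\theta'm_i,\mathrm{Id})$, because $1-w$ has mean zero.

If $|x|^2\ge p+R^2+2$, then $w(x)\le e^{-\delta}$ and $k\ge(1-e^{-\delta})u$. On the remaining bounded set of $x$, we have $w\to1$ uniformly as $\delta\to0$, while the first term of $k$ stays bounded away from zero for $|y|\le1$. Hence, for a small fixed $\delta$, $k$ is a Markov kernel with $k\ge\varepsilon u$ for some $\varepsilon>0$. The laws $k(x,\cdot)$ are uniformly tight, since $w$ is bounded and vanishes at infinity.

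Now multiply the output by $\theta/\theta'$ and add an independent centered normal vector with covariance $(1-\theta^2/\theta'^2)\,\mathrm{Id}$. The combined kernel carries $N(m_i,\mathrm{Id})$ to $N(\theta m_i,\mathrm{Id})$. Its laws are uniformly tight and have uniformly bounded densities. They all dominate one measure with a positive continuous density. These facts imply that the kernel is noisy.

Distinct normal translates are linearly independent, so Theorem 4 applies. ∎

## 6. Procedures with fixed sample sizes

We now assume nothing about $F$ and allow exactly $n$ rounds. Samples of unequal sizes may be cut to the smallest. By Remark (2) of Section 4 a useful performance can no longer be prescribed, but relations among its entries can.

Let $C$ be the set of $K\times r$ stochastic matrices satisfying finitely many *requirements* $\langle\Lambda,\Pi\rangle\ge c$. An equation counts as two requirements. We may take each $\Lambda$ to have zero row sums. A fixed-sample procedure is *valid* if its performance lies in $C$ for every $F$.

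We assume that $C$ contains a blind matrix with positive entries. This loses no generality. A valid procedure has a blind performance at $(\bar F,\dots,\bar F)$. By absolute continuity, a decision which has probability zero there also has probability zero at $F$. Decisions excluded by every blind member of $C$ may therefore be deleted.

Call a requirement *binding* if every blind member of $C$ satisfies it with equality. By averaging, fix a blind $\Pi_0\in C$ which has a positive common row $\pi_0$ and satisfies all other requirements strictly. Let $\mathcal L$ be the linear span of the binding $\Lambda$.

**Definition 4.** $F$ is *regular* for $C$ if no nonzero $\Lambda\in\mathcal L$ satisfies $\sum_i\Lambda_{ij}F_i=0$ for every $j$.

Linearly independent distributions are regular for every $C$.

**Lemma 9.** *Let $F$ be regular, $\Pi^*\in C\cap R(F)$, and $\varepsilon>0$. There is a valid procedure, using only the cells of one $\mathcal A_l$, whose performance at $F$ is within $\varepsilon$ of $\Pi^*$.*

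*Proof.* The idea is to solve the binding requirements by a polynomial in the unknown cell probabilities. A polynomial has an unbiased estimate. The difficulty is to keep that estimate a probability vector without spoiling the identity.

Moving $\Pi^*$ slightly toward $\Pi_0$, we may assume that it satisfies the nonbinding requirements strictly, and that it equals $v(\varphi)$ with $\varphi$ bounded away from zero. Let $q=\dim\mathcal L$. Let $L$ send a matrix to its $q$ inner products with a basis of $\mathcal L$, and put $d=L(\Pi^*-\Pi_0)$.

For a partition $\mathcal A_l$, let $p$ denote the matrix of cell probabilities of arbitrary populations, and $p^\circ$ that of $F$. A kernel constant on cells has the form $\pi_0+\psi$, where $\psi$ has one row for each cell and zero row sums. Its performance is $\Pi_0+p\psi$. Write $A(p)\psi=L(p\psi)$.

The map $A(p^\circ)$ is onto $\mathbb R^q$ unless some nonzero $\Lambda\in\mathcal L$ makes every $\sum_i\Lambda_{ij}F_i$ vanish on all cells. The subspaces of such $\Lambda$ decrease with $l$, and by regularity are eventually zero. Fix a right inverse $B$ of $A(p^\circ)$ at such a level. It serves for all finer partitions too.

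Approximate $\varphi-\pi_0$ by its conditional expectation $\psi_l$ on $\mathcal A_l$ under $\bar F$, and add the correction $B(d-A(p^\circ)\psi_l)$, which tends uniformly to zero. For large $l$ this gives $\psi^\circ$ with
$$A(p^\circ)\psi^\circ=d,\qquad \pi_0+\psi^\circ>0 .$$
Also $\Pi_0+p^\circ\psi^\circ$ is as close to $\Pi^*$ as we please, and satisfies the nonbinding requirements strictly. Fix this $l$.

Put $M(p)=A(p)B$ and $D(p)=\det M(p)$, and define
$$\psi(p)=D(p)^2\psi^\circ+D(p)\,B\,\operatorname{adj}M(p)\,\big(d-A(p)\psi^\circ\big).$$
If $q=0$, take $\psi(p)=\psi^\circ$. This is a polynomial of degree at most $2q$, and
$$\psi(p^\circ)=\psi^\circ,\qquad A(p)\psi(p)=D(p)^2d\quad\text{for every }p. \tag{2}$$

Choose an open neighborhood $O$ of $p^\circ$ on which $\pi_0+\psi(p)$ is bounded away from zero and $\Pi_0+p\psi(p)$ satisfies the nonbinding requirements. Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to one at $p^\circ$ and to zero outside $O$.

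For an ordered list $J$ of $2q$ distinct rounds, form $\psi_J$ by replacing the factors of each monomial of $\psi(p)$ with cell indicators from different rounds of $J$. Then $E\psi_J=\psi(p)$. Let $\hat p_{-J}$ be the cell frequencies in the remaining rounds. Define the $U$-statistic [20]
$$\hat\psi=\operatorname*{average}_J\ \chi(\hat p_{-J})\,\psi_J .$$

Let $\hat p$ be the frequencies in all $n$ rounds. Then $\hat p_{-J}=\hat p+O(1/n)$. The average of $\psi_J$ is $\psi(\hat p)+O(1/n)$, since it would be exactly $\psi(\hat p)$ if repeated rounds were allowed. Therefore
$$\hat\psi=\chi(\hat p)\,\psi(\hat p)+O(1/n),$$
uniformly over all possible observations. For large $n$, $\pi_0+\hat\psi$ is thus always a kernel, and our procedure selects it.

The two factors in each term of $\hat\psi$ are independent. The performance at $p$ is hence exactly
$$\Pi_0+\chi_n(p)\,p\psi(p),\qquad \chi_n(p)=E_p\,\chi(\hat p_{-J}).$$
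By (2), the image under $L$ of its difference from $\Pi_0$ is a nonnegative multiple of $d$. All binding requirements follow.

The other requirements hold on $O$ by convexity. They hold outside $O$ for large $n$, because $\chi_n\to\chi$ uniformly and they are strict at $\Pi_0$. Finally $\chi_n(p^\circ)\to1$, which gives the approximation at $F$. ∎

**Theorem 10.** *Let $C$ be defined by finitely many linear requirements and contain a blind matrix with positive entries. Let $\ell$ be a continuous convex function on the stochastic matrices. There are procedures using $n=1,2,\dots$ rounds whose performances $\Pi_n(F)$ lie in $C$ for every $n$ and every $F$, and satisfy*
$$\ell(\Pi_n(F))\to\min\{\ell(\Pi):\Pi\in C\cap R(F)\}$$
*at every $F$ which is regular for $C$.*

*Proof.* For a given partition and number of rounds, the valid procedures using only cells form a subset of a finite-dimensional cube. Take a countable dense subset of each such set. List all these procedures, beginning with the guess $\pi_0$, and let $v_1,v_2,\dots$ be their performances at $F$. By Lemma 9, $\inf_k\ell(v_k)$ is the stated minimum when $F$ is regular.

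Use half of the rounds to estimate $v_1,\dots,v_{k_n}$ by repeated trials. If $k_n\to\infty$ slowly enough, the largest error tends to zero in mean, uniformly in $F$. Apply the procedure with least estimated loss to the other half. For small $n$ use the guess.

The resulting performance is a convex combination of the $v_k$, so it lies in $C\cap R(F)$. By Jensen's inequality and uniform continuity, its loss is at most $\min_{k\le k_n}\ell(v_k)+o(1)$. ∎

We can now make the minimax choice for any number of populations.

**Corollary 11.** *For every $K$ there are discrimination procedures, using $n\ge2$ observations from each population, with the following properties for all $F_1,\dots,F_K$.*

(a) *For each $n$, the $K$ probabilities of error are exactly equal.*

(b) *For each $n$, their common value is less than $1-1/K$, unless all the $F_i$ coincide.*

(c) *Their common value tends to the minimax error for known distributions.*

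*Proof.* Take $C=\{\Pi_{11}=\dots=\Pi_{KK}\ge1/K\}$ and $\ell=1-\Pi_{11}$. The members of $\mathcal L$ have the form $\Lambda_{ij}=\mu_i(1\{i=j\}-1/K)$. The equations of Definition 4 say that the measures $\mu_jF_j$ are all equal. Hence $F$ is regular unless all the $F_i$ coincide, and in that case every valid procedure is minimax.

We check that some minimax matrix lies in $C$. Let $t\ge1/K$ be the maximum of $\min_i\Pi_{ii}$ over $R(F)$. Choose a maximizer with the fewest diagonal entries equal to $t$, and let $\Pi_{jj}=t$. If $\Pi_{ii}>t$, then $\Pi_{ji}=0$. Otherwise, changing decision $i$ to $j$ with small probability would contradict the choice. We may therefore change $i$ to $j$ often enough to lower $\Pi_{ii}$ to $t$, without altering any other diagonal entry. Theorem 10 now gives (a) and (c).

For (b) we use a kernel comparison of the standard kind [21]. Let
$$k(z,z')=\sum_l2^{-l}\,1\{z,z'\text{ lie in one cell of }\mathcal A_l\}.$$
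From two rounds $(X_i)$ and $(X_i')$ form
$$s_j(z)=k(z,X_j)-\frac1K\sum_ik(z,X_i),\qquad t_j=s_j(X_j'),\qquad \bar t=\frac1K\sum_jt_j .$$
Decide $j$ with probability $1/K+(s_j(Z)-t_j+\bar t\,)/3K$. These numbers are nonnegative and sum to one. Every diagonal entry of the performance equals $1/K+E\bar t/3K$, and
$$E\bar t=\frac1K\sum_j\sum_l2^{-l}\sum_{A\in\mathcal A_l}\big(F_j(A)-\bar F(A)\big)^2 .$$
This is positive unless the $F_j$ coincide. Use this rule with probability $1/n$, and the rule of Theorem 10 otherwise. ∎

With two decisions we can also say exactly what happens when regularity fails.

**Theorem 12.** *Let $r=2$ and let $C$ be as in Theorem 10. If $F$ is not regular for $C$, every valid procedure has blind performance at $F$, whatever its fixed sample size.*

*Proof.* Identify a performance with its first column $\pi$, and each $\Lambda$ with its first column $\lambda$. Write $W_F(z)$ for the probability of the first decision given $Z=z$. Let $\mathcal N$ be the convex cone generated by the binding $\lambda$. Let $\mathcal N_0$ and $\mathcal L_0$ consist of the members of $\mathcal N$ and $\mathcal L$ whose coordinates sum to zero. Every $\pi\in C$ satisfies $\langle\lambda,\pi\rangle\ge0$ for $\lambda\in\mathcal N_0$.

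Suppose first that $\sum\lambda_iF_i=0$ for a nonzero $\lambda\in\mathcal N_0$. Replace one $F_i$ by $(1-\varepsilon)F_i+\varepsilon\delta_z$ in the inequality $\langle\lambda,\pi\rangle\ge0$. Dividing by $\varepsilon$ and passing to the limit gives
$$\lambda_i\big(W_F(z)-\pi_i\big)\ge0\quad\text{for all }i,z,$$
where $\pi$ is the performance at $F$. These terms sum to zero over $i$, so each is zero. Thus $W_F$ is constant.

We extend this conclusion by a polynomial identity. First, $\mathcal N_0$ has interior points relative to $\mathcal L_0$. This is clear if $\mathcal N=\mathcal N_0$. Otherwise $\Pi_0$ is the only blind member of $C$. A small blind displacement in either direction must then violate a binding requirement. So $\mathcal N$ contains vectors with positive sum and with negative sum, and its interior relative to $\mathcal L$ meets $\mathcal L_0$.

Now let $\sum\lambda_iF_i=0$ with $\lambda\in\mathcal L$ and $\lambda_j\ne0$. Comparing total masses shows that $\lambda\in\mathcal L_0$. Take a nonzero $\lambda'$ interior to $\mathcal N_0$, and put $\lambda(s)=(1-s)\lambda+s\lambda'$. With $G_i=F_i-\bar F$, define
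$$F_i^{s,t}=\bar F+t\lambda_j(s)G_i\quad(i\ne j),\qquad
F_j^{s,t}=\bar F-t\sum_{i\ne j}\lambda_i(s)G_i .$$
Then $\sum_i\lambda_i(s)F_i^{s,t}=0$.

For $s$ near 1 and $t$ near 0 these are probability measures, and $\lambda(s)$ is a nonzero member of $\mathcal N_0$. By the first case, $W_{F^{s,t}}(z)-W_{F^{s,t}}(z')$ vanishes there for all $z,z'$. Since the sample size is fixed, this difference extends to a polynomial in $(s,t)$, which must vanish identically. At $s=0$, $t=1/\lambda_j$ we have $F^{s,t}=F$. ∎

**Remarks.** (1) Let $K=2$, and suppose that $L(c)$ has equal errors and that $f(Z)=cg(Z)$ has probability zero in both populations. The excess of a procedure's weighted error $\alpha+c\beta$ over that of $L(c)$ is the integral of $|f-cg|$ times the conditional probability of disagreement. The procedures of Corollary 11 therefore agree with $L(c)$ with probability tending to one. This is the stronger of the two notions of consistency in [1].

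(2) Suppose two classes occur in each of two groups, and the groups are required to have the same error probabilities. This is the condition of equalized odds [22]. Here $F$ is regular exactly when the two differences between the groups, one for each class, are linearly independent signed measures. At every such $F$, exact compliance costs nothing in the limit. If the two groups have the same distribution within a class, every valid procedure must guess.

(3) For more than two decisions, the best valid performance at a nonregular $F$ is not determined here. Theorem 10 gives no rate of convergence, and Theorem 8 asserts only that the sample size is finite with probability one.
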